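\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{\Large Goemans's Unsplittable-Flow Conjecture:\\
Costs That Can Be Preserved on Every Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goemans's conjecture asserted that a fractional single-source flow can be made unsplittable at no extra cost if each arc may gain a load equal to the largest demand $D$. The conjecture is false, and it is open whether any constant multiple of $D$ suffices. The known positive answers restrict the topology or the demands. In this paper, we leave both arbitrary and study the costs. We prove that the conjecture holds exactly as stated whenever costs are charged only on arcs leaving the source. This covers rejection penalties, supplier prices, and the travel time of shipments with fixed arrival times. For general costs, we define a \emph{cost width} $w$ and show that an allowance of $wD$ always suffices. In particular, $(L+1)D$ suffices for integer costs if two routes to the same terminal differ in cost by at most $L$. On arborescences with terminal-entering arcs, the bound improves to $O(\log(L+1))\cdot D$. These bounds depend neither on the size of the network nor on the number of terminals. Finally, the exact result stops at width one: with route costs zero and one, the allowance $D$ can force a cost factor arbitrarily close to $3/2$, whereas $2D$ forces no extra cost.
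\end{abstract}

\section{Introduction}

A carrier that supplies many customers from one depot can plan with divisible flows, but it usually has to dispatch each order in one piece. Turning the plan into single-path assignments changes both the arc loads and the bill. The single-source unsplittable flow problem asks how small the two changes can be at the same time \citep{Kleinberg1996}.

For the loads alone, \citet{DGG1999} gave the answer: no arc needs to gain more than the largest demand $D$. Goemans conjectured that the bill need not rise either. \citet{Rybin2026} disproved this with a seven-vertex network, and \citet{Ge2026} derived that network, together with many others, by adding shortcuts to an arborescence. What remains is the weaker form of the conjecture, which allows a constant multiple of $D$ \citep{STVZ2026}. For general networks and demands, the best known cost-preserving allowance is $O(\log k)\cdot D$, where $k$ is the number of terminals \citep{KumarSwamy2026}.

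\citet{Ge2026} asked which features of an instance make failure possible. One step of their analysis moves all costs onto the three shortcuts of Rybin's network. Two of these shortcuts leave the source, and the third leaves an interior vertex. We show that this difference is essential. If all costs sit on arcs leaving the source, then no topology and no demands give a counterexample.

We then use this result for other costs. Labelling each vertex with the cost that remains to be paid turns any cost into a source cost, at the price of copying arcs. We call the number of copies the \emph{cost width}, and we prove that it bounds the required allowance. The weaker form of the conjecture therefore holds, on every network and for all demands, whenever the width is bounded. To our knowledge, this is the first cost-preserving guarantee with allowance $O(D)$ that restricts neither the topology nor the demands. For integer costs on the networks of \citet{Ge2026}, a second argument makes the dependence on the costs logarithmic. We do not settle the weaker conjecture for unrestricted costs.

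Section~\ref{sec:model} fixes the notation and reviews earlier results. Section~\ref{sec:source} treats source costs, Section~\ref{sec:width} introduces the cost width, and Section~\ref{sec:log} proves the logarithmic bound. Section~\ref{sec:lower} measures the failure at width two, and Section~\ref{sec:conclusion} lists what is left open. The appendices contain the longer proofs.

\section{Problem formulation and preliminaries}\label{sec:model}

Let $G=(V,A)$ be a directed graph with source $s$ and terminals $t_1,\ldots,t_k\neq s$. Parallel arcs are allowed, and several terminals may share a vertex. Terminal $t_i$ has demand $d_i>0$, and $D=\max_i d_i$. Arc $a$ has unit cost $l_a\geq0$, and $l(p)$ is the total unit cost of a path $p$.

\begin{definition}[Flows and admissibility]
A \emph{fractional flow} $f$ puts amounts $f_{i,p}\geq0$ with $\sum_p f_{i,p}=d_i$ on the simple $s$--$t_i$ paths. Its loads are $x_a=\sum_i\sum_{p\ni a}f_{i,p}$, its cost is $c(f)=\sum_a l_ax_a$, and its \emph{support} is the subgraph of arcs with $x_a>0$. A terminal is \emph{split} if it uses more than one path, and a flow without split terminals is \emph{unsplittable}. An unsplittable flow with loads $x^{\uu}$ is \emph{$\lambda$-admissible} relative to $f$ if
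\[
x^{\uu}_a\leq x_a+\lambda D,\qquad a\in A.
\]
We write $c^{\uu}_\lambda(f)$ for the least cost of such a flow.
\end{definition}

\subsection{The Dinitz--Garg--Goemans theorem and Goemans's conjecture}

\begin{theorem}[\citealp{DGG1999}]\label{thm:dgg}
The support of every fractional flow contains a $1$-admissible unsplittable flow.
\end{theorem}

Goemans's conjecture is the inequality $c^{\uu}_1(f)\leq c(f)$. Its weaker form asks for an absolute constant $\lambda$ with $c^{\uu}_\lambda(f)\leq c(f)$.

\subsection{Positive results}

One line of work restricts the demands. The conjecture holds if they form a divisibility chain \citep{Skutella2002}, even with matching lower bounds on the loads \citep{MorellSkutella2022}.

Another line restricts the topology. The conjecture holds for assignment networks \citep{ShmoysTardos1993} and for series--parallel digraphs \citep{MSW2025}. For planar networks, $\lambda=2$ suffices \citep{TVZ2026}.

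Without either restriction, \citet{KumarSwamy2026} obtain $\lambda=O(\log k)$. They also prove the following approximate guarantee, which we use in Section~\ref{sec:log}.

\begin{theorem}[{\citealp[Theorem~5.4]{KumarSwamy2026}}]\label{thm:ks}
There is an absolute constant $\kappa\geq1$ such that $c^{\uu}_{\lambda}(f)\leq(1+\varepsilon)c(f)$ for all nonnegative costs, all fractional flows $f$, all $0<\varepsilon\leq1/2$, and $\lambda=\kappa\log_2(1/\varepsilon)$.
\end{theorem}

\subsection{Rybin's counterexample}

Rybin's network has a backbone $s\to u\to v\to w$, free arcs $(v,t_1)$, $(w,t_2)$, $(w,t_3)$, and shortcuts $(s,t_1)$, $(s,t_2)$, $(u,t_3)$ of unit costs $2,3,2$. The demands are $15,10,15$, of which $10,6,10$ units take the shortcuts, so $c(f)=58$. Any two free routes overload a backbone arc, and hence $c^{\uu}_1(f)=60$. Only one costly arc, $(u,t_3)$, lies away from the source.

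\section{Costs that are paid at the source}\label{sec:source}

Let $A_s$ be the set of support arcs that leave $s$. The next theorem shows that the loads on these arcs can be controlled without weakening Theorem~\ref{thm:dgg}.

\begin{theorem}\label{thm:source}
Let $f$ be a fractional flow on any network with any demands.
\begin{enumerate}
\item[(i)] For all real prices $(\pi_a)_{a\in A_s}$, the support of $f$ contains a $1$-admissible unsplittable flow with
\[
\sum_{a\in A_s}\pi_ax^{\uu}_a\leq\sum_{a\in A_s}\pi_ax_a .
\]
In particular, Goemans's conjecture holds if only arcs leaving $s$ have positive cost.
\item[(ii)] The support of $f$ contains a fractional flow with at most $|A_s|$ split terminals whose loads satisfy $x'_a=x_a$ on $A_s$ and $x'_a\leq x_a+D$ elsewhere.
\end{enumerate}
Both flows can be computed with polynomially many arithmetic operations.
\end{theorem}

\begin{proof}
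See Appendix~\ref{app:source}.
\end{proof}

The proof uses the alternating cycles of \citet{DGG1999}. The new point in part (i) is a selection rule: every search for a cycle begins with a most expensive arc out of the source. If the cycle returns to the source, flow moves from that arc to one that costs no more. Otherwise, the cost does not change. Part (ii) is a tool for Section~\ref{sec:log}. It is close to the work of \citet{DMS2026} on several sources with prescribed supplies, and we claim no novelty for it.

\begin{corollary}\label{cor:convex}
There is a probability distribution on the $1$-admissible unsplittable flows under which every arc $a\in A_s$ has expected load exactly $x_a$.
\end{corollary}

\begin{proof}
Otherwise, a hyperplane strictly separates $(x_a)_{a\in A_s}$ from the finitely many vectors $(x^{\uu}_a)_{a\in A_s}$. Its normal vector gives prices that contradict Theorem~\ref{thm:source}(i).
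\end{proof}

For example, suppose that a plan serves only a fraction $\sigma_i$ of demand $d_i$. Move the terminal to a new sink $t_i'$, add the arcs $(t_i,t_i')$ and $(s,t_i')$, and send the unserved amount along the second arc. The corollary then yields a random routing that respects the bounds $x_a+D$ and serves terminal $i$ with probability exactly $\sigma_i$. Arbitrary rejection penalties are thus preserved. The same holds for the unit prices of several suppliers joined to a common source.

The corollary also constrains the \emph{conflict polytope} of \citet{Ge2026}, the convex hull of the $1$-admissible route selections. A valid inequality that involves only terminals whose shortcuts leave $s$ is never violated by the fractional route shares. Every counterexample produced by their construction must therefore charge for an interior shortcut.

\section{From arbitrary costs to source costs}\label{sec:width}

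A cost incurred inside the network can be collected at the source if each shipment carries a record of what it still has to pay. For a vertex $v$ on a path $p$, let $r_p(v)$ be the unit cost of the part of $p$ after $v$.

\begin{definition}[Cost width]
Given real offsets $\beta=(\beta_1,\ldots,\beta_k)$, the set of \emph{labels} of an arc $a=(u,v)$ is
\[
\Lambda_a(\beta)=\{\beta_i+r_p(v): f_{i,p}>0,\ a\in p\}.
\]
The \emph{cost width} of $f$ is $w=\min_\beta\max_a|\Lambda_a(\beta)|$.
\end{definition}

Source costs have width one, since every label is zero when $\beta=0$. In Rybin's instance, $\beta=0$ gives the labels $0$ and $2$ on $(s,u)$ and a single label on every other arc.

\begin{theorem}\label{thm:width}
For every fractional flow $f$ and all offsets $\beta$, there is an unsplittable flow of cost at most $c(f)$ with
\[
x^{\uu}_a\leq x_a+|\Lambda_a(\beta)|\cdot D,\qquad a\in A .
\]
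Consequently, $c^{\uu}_w(f)\leq c(f)$.
\end{theorem}

\begin{proof}
Build a labelled network whose vertices are $s$ and pairs $(v,b)$ with $v\neq s$. For each arc $a=(u,v)$ and each $b\in\Lambda_a(\beta)$, create one copy of $a$ with head $(v,b)$. Its tail is $(u,b+l_a)$ if $u\neq s$. If $u=s$, its tail is $s$ and it receives the price $b+l_a$. Place terminal $i$ at $(t_i,\beta_i)$.

A path $p$ with $f_{i,p}>0$ lifts to the path from $s$ through the vertices $(v,\beta_i+r_p(v))$. These lifts form a fractional flow, and its loads on the copies of $a$ sum to $x_a$. Conversely, take any labelled path from $s$ to $(t_i,\beta_i)$ whose first arc has price $\pi$. The label drops by $l_a$ along each later copy of an arc $a$, so the path projects to an $s$--$t_i$ walk of unit cost $\pi-\beta_i$. Hence the total price of any labelled flow equals the cost of its projection plus the constant $\sum_i d_i\beta_i$.

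Apply Theorem~\ref{thm:source}(i) to the lifted flow and project the result. Its cost is at most $c(f)$, and each of the $|\Lambda_a(\beta)|$ copies of $a$ gains at most $D$. Shortening the walks to simple paths increases neither loads nor cost.
\end{proof}

The width is easy to bound for integer costs. Define the \emph{cost range} $L$ as the largest difference between the unit costs of two support paths from $s$ to the same terminal.

\begin{corollary}\label{cor:integer}
If the unit costs are integers, then $c^{\uu}_{L+1}(f)\leq c(f)$ on every network and for all demands.
\end{corollary}

\begin{proof}
Let $\dist(v)$ be the least unit cost of a support path from $s$ to $v$, and set $\beta_i=-\dist(t_i)$. If $f_{i,p}>0$ and $v$ lies on $p$, then
\[
\dist(t_i)\leq\dist(v)+r_p(v)\leq l(p)\leq\dist(t_i)+L .
\]
Every label of an arc entering $v$ is therefore an integer between $-\dist(v)$ and $L-\dist(v)$.
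\end{proof}

Here, paths may be arbitrarily long and expensive. Only the differences between alternative routes matter. For instance, a uniform toll on any set of arcs that each route meets at most once can be preserved with allowance $2D$. Integrality is not needed when there are few distinct costs. If only arcs entering sink terminals carry cost, and those not leaving $s$ take $m$ distinct positive values, then $\beta=0$ gives $w\leq m+1$.

When cost is travel time, the labels are clock times. Copies of an arc are then used at different moments, and their overloads do not add up.

\begin{proposition}\label{prop:time}
Let $G$ be acyclic, and let $l_a$ be an integer transit time. Suppose that, for each $i$ and each $\theta=1,\ldots,N$, a shipment of size $d_i$ must reach $t_i$ at time $\theta$. It may leave $s$ at any integer time and does not wait en route. For every fractional flow $f$, each shipment can be given one path so that the total cost is at most $N\cdot c(f)$ and at most $x_a+D$ units enter arc $a$ at any one time.
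\end{proposition}

\begin{proof}
Build the labelled network with one terminal of offset $-\theta$ for each shipment $(i,\theta)$, routed as terminal $i$ is in $f$. The copy of $a$ with label $b$ represents entering $a$ at time $-b-l_a$. Each path of $f$ uses this copy for at most one $\theta$, so its fractional load is at most $x_a$. Apply Theorem~\ref{thm:source}(i) as before.
\end{proof}

\section{When the allowance is logarithmic in the costs}\label{sec:log}

The networks of \citet{Ge2026} have a further property: routes merge only at terminals. For an acyclic support, define the \emph{merge depth} $\mu$ as the largest number of vertices of indegree at least two on a directed path of the support. An arborescence with any number of additional arcs entering sink terminals has $\mu\leq1$.

\begin{theorem}\label{thm:log}
Let $f$ have an acyclic support, integer unit costs, cost range $L\geq1$, and merge depth $\mu\geq1$. Then $c^{\uu}_\lambda(f)\leq c(f)$ for
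\[
\lambda=\mu+1+\kappa\log_2(2\mu L).
\]
In particular, $\lambda=2+\kappa\log_2(2L)$ suffices on every arborescence with terminal-entering arcs.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

The proof first reoptimizes the fractional flow with an extra capacity of $D$, an idea due to \citet{LinharesSwamy2018} and applied to unsplittable flows by \citet{STVZ2026}. With integer costs, this saves at least $D$ for every arc that has a positive dual price. Theorem~\ref{thm:source}(ii) keeps the loads on those arcs fixed and leaves only $O(\mu)$ split terminals per such arc. The saving then pays for rounding these terminals approximately.

Thus, an arborescence with terminal-entering arcs that defeats an allowance $\lambda$ with integer costs must have a cost range exponential in $\lambda$. Adding terminals or refining the demands is not enough.

\section{How far the conjecture fails at width two}\label{sec:lower}

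Rybin's example shows that width two cannot be handled with allowance $D$, but its cost ratio is only $30/29$. Nesting his three conflicts gives a much larger gap with the simplest possible costs.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$, there is a fractional flow $f$ on an arborescence with terminal-entering arcs such that every route has unit cost zero or one, $c(f)>0$, and
\[
c^{\uu}_1(f)\geq\left(\tfrac32-\varepsilon\right)c(f),
\qquad\text{whereas}\qquad c^{\uu}_2(f)\leq c(f).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this construction, the costly arcs carry about two thirds of a unit each in the fractional flow. Every $1$-admissible flow nevertheless sends a full unit over all of them, with at most one exception.

\section{Conclusion}\label{sec:conclusion}

Costs provide a third source of positive results for Goemans's conjecture, next to demands and topology. At cost width one, the conjecture is true on every network. At width two, it can fail by a factor approaching $3/2$. At any width $w$, the allowance $wD$ restores it.

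Three questions remain. The first is whether a constant allowance suffices for unrestricted costs. The second is whether the term $\mu$ can be removed from Theorem~\ref{thm:log}. The third is whether $c^{\uu}_1(f)/c(f)$ is bounded by an absolute constant, which would have to be at least $3/2$.

\appendix

\section{Proof of Theorem~\ref{thm:source}}\label{app:source}

No flow enters $s$, because the paths of $f$ are simple. Cancelling directed cycles therefore lowers loads without changing them on $A_s$. We may thus assume that the support is acyclic.

\subsection{The procedure}

We maintain an acyclic digraph called the \emph{core}. Its vertices are copies of vertices of $G$, with a single copy of $s$. Its arcs are distinct arcs $a$ of $G$, each with a value $z_a>0$. Every terminal that is still active has one or more \emph{options}. An option of terminal $i$ consists of a core vertex $v$, a positive value, and a \emph{suffix}, which is a path of $G$ from the original of $v$ to $t_i$.

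Let $H$ be the core together with one node for each active terminal and one arc from $v$ to that node for each of its options at $v$. The values always form a flow in $H$ that sends $d_i$ from $s$ to the node of each active terminal $i$. Initially, the core is the support, $z=x$, and terminal $i$ has one option at $t_i$ with value $d_i$ and empty suffix. Arcs and options of value zero are deleted at once, as are isolated vertices of $H$ other than $s$.

A \emph{leaf} is a core vertex other than $s$ with no outgoing core arc. For the analysis, each arc $a$ has a counter $g_a$, initially zero, and may acquire an \emph{owner}. While a terminal is active, we perform the first applicable step below.

\begin{enumerate}
\item \emph{Finish.} If the only option of a terminal is at $s$, route the terminal along its suffix and remove it from $H$.

\item \emph{Separate.} If a leaf has $q\geq2$ incoming arcs, replace it by $q$ copies, one for each arc. Lay its options end to end as intervals whose lengths are their values, and cut the union into $q$ pieces whose lengths are the values of the incoming arcs. Give each piece to the corresponding copy. The parts of an option keep its suffix. This adds at most $q-1$ options.

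\item \emph{Move.} Suppose that a leaf $v$, with incoming arc $a=(u,v)$, has an option $o$ of terminal $i$ that is the only option of $i$ or the only option at $v$. Move $o$ to $u$, put $a$ at the front of its suffix, and subtract its value from $z_a$. If $o$ is the only option of $i$, add its value $d_i$ to $g_a$. Otherwise, $z_a$ has become zero, and $i$ becomes the owner of $a$.

\item \emph{Push.} Take the cycle given by Lemma~\ref{lem:cycle}. Let $\delta$ be the least value of its forward arcs. Subtract $\delta$ from the forward arcs and add $\delta$ to the backward arcs.
\end{enumerate}

Each step preserves the flow property in $H$. An option at $s$ inherits the price of the first arc of its suffix, so every arc of $H$ leaving $s$ has a price.

\begin{lemma}\label{lem:cycle}
If some terminal is active and Steps 1--3 do not apply, then $H$ contains an undirected cycle, with a direction of traversal, such that:
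\begin{enumerate}
\item[(a)] some arc is traversed forward, and only options are traversed backward;
\item[(b)] if the cycle contains $s$, it leaves $s$ along an arc of maximum price and returns backward along an option at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since Steps 1--3 do not apply, each leaf has at least two options. Moreover, each terminal with an option at $s$ or at a leaf has at least two options.

Start at $s$ and follow an outgoing arc of $H$ of maximum price. At a core vertex other than $s$ that is not a leaf, follow an outgoing core arc. At a leaf, follow an option other than the arc just used. At a terminal node, go backward along an option other than the arc just used. Terminal nodes are entered only from $s$ or from leaves, so the walk can always continue.

Stop when a node is repeated for the first time. No arc is used twice in succession, so the closed part of the walk is a cycle. Only options are traversed backward. A backward step leaves a terminal node, which the cycle enters by a forward step. This proves (a). If the cycle contains $s$, then $s$ is the repeated node and the cycle is the whole walk. No arc of $H$ enters $s$, which proves (b).
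\end{proof}

Each vertex of $G$ is separated at most once, because its copies have indegree one. Hence at most $k+|A|$ options are ever created. Each Push deletes an option or a core arc. Each Move lengthens a suffix, and suffixes are simple paths by acyclicity. The procedure therefore stops after polynomially many steps.

\subsection{Proof of part (i)}

\paragraph{Loads.}
Set $z_a=0$ for deleted arcs. A Push never increases the value of a core arc, and a Move adds to $g_a$ at most what it subtracts from $z_a$. Thus,
\begin{equation}\label{eq:invariant}
g_a+z_a\leq x_a
\end{equation}
throughout. An arc $a$ enters a suffix of terminal $i$ only by a Move, which either adds $d_i$ to $g_a$ or makes $i$ the owner of $a$. An arc is deleted from the core when it acquires an owner, so it has at most one. Its final load is therefore at most $g_a+D\leq x_a+D$.

\paragraph{Price.}
Let $\Phi$ be the sum of price times value over the arcs of $H$ leaving $s$, plus the total price paid by the finished terminals. Initially, $\Phi=\sum_{a\in A_s}\pi_ax_a$. At the end, $\Phi=\sum_{a\in A_s}\pi_ax^{\uu}_a$.

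Finish and Separate do not change $\Phi$. Neither does Move: across an arc leaving $s$, it transfers value from that arc to an option of the same price. A Push that avoids $s$ also leaves $\Phi$ unchanged. By Lemma~\ref{lem:cycle}(b), a Push through $s$ transfers $\delta$ from an arc of maximum price to another arc leaving $s$. Hence $\Phi$ never increases. \qed

\subsection{Proof of part (ii)}

Set all prices to zero and replace Step 1 by the following rule. As soon as terminal $i$ has \emph{any} option at $s$, decompose the flow in $H$ into paths and remove those that end at the node of $i$. Extend them by the suffixes of their options, and let the resulting path flows be the routing of $i$. Whatever is removed from a core arc $a$ is added to $g_a$.

Lemma~\ref{lem:cycle}, the step count, and \eqref{eq:invariant} remain valid. A terminal puts at most $d_i$ on any arc of its suffixes, so again $x'_a\leq g_a+D\leq x_a+D$.

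When a Push is performed, there is no option at $s$. By Lemma~\ref{lem:cycle}(b), its cycle avoids $s$. For $a\in A_s$, the value $z_a$ therefore decreases only under the new Step 1, or under a Move that is immediately followed by it. In both cases, exactly the amount subtracted is routed over $a$. Since $z_a=0$ at the end, $x'_a=x_a$.

Finally, a terminal can be split only if it has at least two options when one of them is moved to $s$. That Move makes it the owner of an arc of $A_s$. There are at most $|A_s|$ such terminals. \qed

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

\subsection{Keeping prescribed loads fixed}

\begin{lemma}\label{lem:fixed}
Let a fractional flow have loads $z$, an acyclic support, and merge depth at most $\mu$. For every set $B$ of support arcs, the support contains a fractional flow with at most $\mu(|B|+1)$ split terminals whose loads satisfy $z'_a=z_a$ on $B$ and $z'_a\leq z_a+\mu D$ elsewhere.
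\end{lemma}

\begin{proof}
We work in the support and proceed in rounds. Each \emph{live} terminal $i$ has a position $v_i$ and a fixed path from $v_i$ to $t_i$, which carries $d_i$. A residual flow $y$ sends $d_i$ from $s$ to $v_i$ for each live $i$. All other terminals are completely routed. The \emph{total load} is the sum of the loads of these three parts. Initially, all terminals are live, $v_i=t_i$, and $y=z$.

A round begins by moving each live terminal backward as long as its position has indegree one. Each arc crossed is added to the fixed path, and $d_i$ is subtracted from $y$ on that arc. Total loads do not change. Terminals that reach $s$ are unsplit and cease to be live. If no terminal is live, we stop.

Otherwise, decompose $y$ into paths. The \emph{final part} of a path starts with its last arc in $B$, or is the whole path if it has no such arc. The rest is its \emph{initial part}. Form an auxiliary network by deleting $B$, adding a new source $\hat s$ and an arc $(\hat s,s)$, and adding an arc $\hat b=(\hat s,v)$ for each $b=(u,v)\in B$. The final parts give a fractional flow from $\hat s$ to the live positions.

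Apply Theorem~\ref{thm:source}(ii) to this flow. Replace the final parts by the result, reading $\hat b$ as $b$ and ignoring $(\hat s,s)$. Total loads are unchanged on $B$ and rise by at most $D$ elsewhere. The amount that starts with each $b\in B$ is unchanged, so the initial parts still supply it exactly. Let $y$ now be the sum of the initial parts.

At most $|B|+1$ live terminals are split in the new final parts. Extend their paths back to $s$ using a path decomposition of $y$, subtract these extensions from $y$, and declare the terminals no longer live. Every other live terminal has a single final part. Add it to the fixed path and move the terminal to its first vertex.

Each time Theorem~\ref{thm:source}(ii) is applied, every terminal that stays live moves backward by at least one arc from a vertex of indegree at least two. Its fixed path contains at most $\mu$ such vertices. The theorem is therefore applied at most $\mu$ times, which gives both bounds.
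\end{proof}

\subsection{Paying for the remaining terminals}

Restrict the network to the support of $f$. For a load vector $y$, write $c(y)=\sum_a l_ay_a$. Let $z$ be a minimum-cost fractional flow with capacities $x_a+D$. Its residual network has integer costs and no negative cycle. Hence there are integer potentials $\phi$ such that, for each arc $a=(u,v)$,
\[
\phi_v-\phi_u\leq l_a\ \text{ if } z_a<x_a+D,
\qquad
\phi_v-\phi_u\geq l_a\ \text{ if } z_a>0 .
\]
Set $\rho_a=\max\{\phi_v-\phi_u-l_a,0\}$, $B=\{a:\rho_a\geq1\}$, and $P=\sum_i d_i(\phi_{t_i}-\phi_s)$. Then $\rho_a=0$ outside $B$, and $z_a=x_a+D$ on $B$. Every flow $y$ that meets the demands satisfies
\begin{equation}\label{eq:dual}
c(y)=P+\sum_{a=(u,v)}(l_a-\phi_v+\phi_u)\,y_a\ \geq\ P-\sum_{a\in B}\rho_ay_a ,
\end{equation}
with equality if $y$ uses only the support of $z$. Applying \eqref{eq:dual} to $z$ and to $x$ gives
\begin{equation}\label{eq:saving}
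c(z)=P-\sum_{a\in B}\rho_a(x_a+D)\leq c(f)-|B|\cdot D .
\end{equation}

If $B$ is empty, all flows on the support of $z$ have the same cost. Theorem~\ref{thm:dgg}, applied to $z$, then gives $c^{\uu}_2(f)\leq c(f)$, as required.

Suppose that $B$ is nonempty, and let $z'$ be the flow from Lemma~\ref{lem:fixed}. By \eqref{eq:dual}, $c(z')=c(z)$. Moreover, $z'_a\leq x_a+(\mu+1)D$, and at most $2\mu|B|$ terminals are split.

Consider the reduced costs $l'_a=l_a+\dist(u)-\dist(v)$ for $a=(u,v)$, with distances taken from $s$ in the support of $f$. They are nonnegative, and an $s$--$t_i$ path $p$ has reduced cost $l(p)-\dist(t_i)\leq L$. The flow of the split terminals therefore has reduced cost at most $2\mu|B|LD$.

Apply Theorem~\ref{thm:ks} to that flow with the costs $l'$ and $\varepsilon=1/(2\mu L)$, and keep the paths of the other terminals. Loads rise by at most $\kappa\log_2(2\mu L)\cdot D$, and the reduced cost rises by at most $|B|D$. The original and reduced costs differ by a constant that does not depend on the routing, so the original cost also rises by at most $|B|D$. By \eqref{eq:saving}, the resulting unsplittable flow costs at most $c(f)$. \qed

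\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an integer $h\geq1$ and numbers $2/3=p_0<p_1<\cdots<p_h<1$. For each level $j=0,\ldots,h$, we create $2^j$ terminals of demand one. Each has an \emph{anchor} vertex and a \emph{home arc}, which brings it $1-p_j$ units of fractional flow. The terminal of level zero has anchor $s$, and its home arc leaves $s$.

For each terminal $t$ of level $j<h$ with anchor $r$, add the following gadget, writing $p=p_j$ and $q=p_{j+1}$:
\begin{itemize}
\item two branches $r\to u_\sigma\to v_\sigma\to w_\sigma$ on new vertices, for $\sigma=1,2$;
\item arcs $(v_\sigma,t)$, each with flow $p/2$;
\item a new terminal $m$ of demand $q$ and arcs $(w_\sigma,m)$, each with flow $q/2$;
\item two terminals $t_\sigma$ of level $j+1$, with anchors $u_\sigma$ and home arcs $(w_\sigma,t_\sigma)$.
\end{itemize}
For each terminal $t$ of level $h$ with anchor $r$, add an arc $(r,t)$ with flow $p_h$ and unit cost one. All other arcs are free.

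The nonterminal vertices form an arborescence, so these values determine a fractional flow $f$. It has $D=1$ and $c(f)=2^hp_h$. Every route has unit cost zero or one, and Corollary~\ref{cor:integer} gives $c^{\uu}_2(f)\leq c(f)$.

Consider a $1$-admissible unsplittable flow. Call a terminal of demand one \emph{displaced} if it avoids its home arc. In branch $\sigma$ of a gadget, three restrictions hold.
\begin{enumerate}
\item The arc $(v_\sigma,w_\sigma)$ has fractional load $1-q/2$. Since $q>2/3$, we have $1+q>2-q/2$. If $m$ uses the branch, then $t_\sigma$ is therefore displaced.
\item The arc $(u_\sigma,v_\sigma)$ has fractional load $1+(p-q)/2<1$, so it cannot carry two units. If $t$ uses the branch, then $t_\sigma$ is displaced.
\item Every path to $t_\sigma$, and to any terminal created below it in the recursion, uses $(r,u_\sigma)$. Let $W$ be the total demand of these terminals. The arc has fractional load $W+(p+q)/2$. Since $q>p$, it cannot carry $W+1+q$. Hence $t$ and $m$ do not both use the branch.
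\end{enumerate}

Terminal $m$ uses some branch, so at least one of $t_1,t_2$ is displaced. If $t$ is displaced, it uses the other branch, and then both are displaced. The number $n_j$ of displaced terminals of level $j$ thus satisfies $n_{j+1}\geq2^j+n_j$, and so $n_h\geq2^h-1$. Each displaced terminal of level $h$ pays one. Consequently,
\[
\frac{c^{\uu}_1(f)}{c(f)}\geq\frac{1-2^{-h}}{p_h}.
\]
The right-hand side exceeds $3/2-\varepsilon$ when $h$ is large and $p_h$ is close to $2/3$. \qed

\end{document}
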